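# Learning Mixtures of MDPs under Arbitrary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns a mixture of $K$ controlled processes from short unlabeled trajectories when nothing is known about how the actions were chosen. Each trajectory may follow its own adaptive policy, the processes need not mix, and the models may come from any $d$-dimensional convex class with a convex loss. The algorithm (1) predicts along each trajectory using a smooth norm, (2) re-estimates that norm between trajectories, and (3) turns its predictions into models and clusters. For every integer $m\ge1$, roughly $d^m$ trajectories of length $mK^{1/m}$ suffice to predict nearly as well as the best $K$ models with the best labels, in time polynomial in $d^m$. This guarantee holds for every individual data sequence. Under a known conjecture on planted constraint satisfaction, no polynomial-time method improves the exponent $1/m$ with $d^{a}$ trajectories for any $a<m+1$. Under excitation and separation conditions, the algorithm also recovers all labels exactly.

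## 1 Introduction

Records of patients, customers and machines are often too short to support a model of their own, and too varied to share a single one. A mixture of $K$ Markov decision processes (MDPs) is a natural description of such data. The hope is that many short records can stand in for a few long ones. However, the actions in these records are chosen by people who change their minds, act differently from case to case, and may know which type they are facing. Two records of the same type then share their dynamics but not their distribution.

Three bodies of work bear on this problem. The first concerns finite state spaces. Kausik et al. (2023) cluster mixtures of Markov chains and MDPs from about $K^2S$ trajectories of length about $K^{3/2}t_{mix}$, where $S$ is the number of states. They assume one stationary policy per label, under which the chain mixes. They leave function approximation and other controlled processes open. Lee et al. (2025) obtain near-optimal clustering error for ergodic chains, with lengths that grow with $S$. Gupta et al. (2016) use trajectories of length three under rank conditions.

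The second applies moment methods to regression and linear systems, following Vempala and Wang (2004). Batches of about $\sqrt K$ independent samples suffice for mixed linear regression (Kong et al., 2020a; Jain et al., 2023). Higher moments reduce this to $K^{O(1/m)}$ when the covariates are Gaussian (Kong et al., 2020b), or are isotropic with moment bounds that have sum-of-squares proofs (Diakonikolas et al., 2025). Chen and Poor (2022) learn mixtures of stable linear systems without control. Bakshi et al. (2023) allow random open-loop inputs under a non-degeneracy condition. These methods need a fixed distribution behind each label, which a changing policy does not provide.

The third is online multitask learning, which makes no distributional assumptions. When the models can be listed explicitly, each new task costs only $\log K$ (Bousquet and Warmuth, 2002; Herbster et al., 2020). Listing a $d$-dimensional class takes exponential time. The polynomial-time algorithm of Herbster et al. (2020) for kernel classes instead pays a term linear in $K$ for each task.

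This leads to the following question.

*With arbitrary policies and function approximation, how short can the trajectories be for an efficient method, and how many of them does it need?*

### 1.1 Summary of Contributions

For prediction with convex losses, the answer is a staircase.

**Theorem (Informal).** *For every integer $m\ge1$, about $d^m/\epsilon$ trajectories of length $mK^{1/m}/\epsilon^2$ suffice to come within $O(\epsilon)$ per step of the best mixture of $K$ models, whatever generated the data. The running time is polynomial for fixed $m$. Under a planted constraint satisfaction conjecture, length of order $K^{1/m}/\epsilon^2$ remains necessary for polynomial-time methods until the number of trajectories reaches about $d^{m+1}$.*

The result has the following features and consequences.

- It needs no mixing, stationarity, separation or correct specification, and the algorithm is not told $K$.
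- Any fixed power $K^{c}$ with $c>0$ is reached in polynomial time. With $m=\lceil\log K\rceil$, the length is $O(\log K/\epsilon^2)$ in quasi-polynomial time. This is the order needed when the $K$ models are known.
- It covers tabular MDPs, log-linear transition models and nonlinear systems with control input. This addresses both open directions of Kausik et al. (2023) for convex classes.
- With excitation and separation, all labels are recovered exactly. For balanced mixtures, the length has the same dependence on $K$.
- The learner may choose the actions itself, and the trajectory boundaries may be unknown.

## 2 Background and Problem Setup

Models are indexed by a compact convex set $\Theta\subset\mathbb R^d$. We assume that linear optimization over $\Theta$ and projection onto it take polynomial time. There are $N$ trajectories of $T$ rounds each. A round is one transition, or a block of transitions if we choose to group them.

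The learner reads the trajectories one after another. In round $t$ of trajectory $n$, it announces a model $\theta_{n,t}\in\Theta$. It then sees the data of that round, which determine a convex loss $\ell_{n,t}$ on $\Theta$. We write $g_{n,t}$ for a subgradient of $\ell_{n,t}$ at $\theta_{n,t}$. For an offline dataset, this is a single pass in which each round is predicted before it is used.

We compare the learner with models $\theta_1^*,\dots,\theta_K^*\in\Theta$ and labels $k_1,\dots,k_N$ through

$$
\mathrm{Excess}=\frac1{NT}\sum_{n=1}^N\sum_{t=1}^T\big(\ell_{n,t}(\theta_{n,t})-\ell_{n,t}(\theta^*_{k_n})\big).
$$

**Assumption 1 (Scale).** There is $D\ge1$ with $\|\theta\|_2^2\le D$ on $\Theta$. At every point of $\Theta$, each loss has a computable subgradient $g$ with

$$
\|g\|_2\le1,\qquad |\langle g,\theta-\theta'\rangle|\le1\quad\text{for all }\theta,\theta'\in\Theta .
$$

Only the last bound restricts the problem. By John's theorem applied to $\Theta-\Theta$, it implies the other two with $D\le d$ in suitable affine coordinates. We think of $D$ as the effective dimension. Here are three examples, for a transition $(s,a,s')$.

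- *Tabular MDPs with $S$ states and $A$ actions.* Let $\theta$ be the transition kernel and $\ell(\theta)=\frac14\|\theta(\cdot\mid s,a)-e_{s'}\|_2^2$. Then $D=SA$.
- *Controlled nonlinear systems.* The matrix $\theta$ predicts $s'\in\mathbb R^p$ by $\theta\phi(s,a)$, where $\|\theta\|_{op}$, $\|\phi\|_2$ and $\|s'\|_2$ are at most $1$. Let $\ell(\theta)=\frac18\|\theta\phi(s,a)-s'\|_2^2$. Then $D\le p$.
- *Log-linear transitions.* Let $P_\theta(s'\mid s,a)\propto\exp\langle\theta,\phi(s,a,s')\rangle$, with $\|\phi\|_2\le1$ and $|\langle\theta,\phi\rangle|\le B$ for some $B\ge1$. Take $\ell(\theta)=-\log P_\theta(s'\mid s,a)/(4B)$.

Suppose that in the first example the $\theta_k^*$ are the true kernels. Then, under any policies, $4\,\mathbb E[\mathrm{Excess}]$ is the mean squared error of the predicted next-state distributions at the visited pairs.

Prediction needs only Assumption 1. Recovering labels needs two further assumptions.

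**Assumption 2 (Excitation).** The labels are fixed and the trajectories are independent. There are $\kappa\ge1$, $\zeta\ge0$ and convex functions $\mathcal R_k:\Theta\to[0,\infty)$ such that, for all $n$, $t$ and $\theta$, with $k=k_n$,

$$
\mathcal R_k(\theta)-\zeta\ \le\ \mathbb E\big[\ell_{n,t}(\theta)-\ell_{n,t}(\theta_k^*)\mid\text{history of trajectory }n\text{ before round }t\big]\ \le\ \kappa\mathcal R_k(\theta)+\zeta .
$$

**Assumption 3 (Model Separation).** There is $\rho>0$ such that $\mathcal R_k(\theta)+\mathcal R_l(\theta)\ge\rho$ for all $\theta\in\Theta$ and all $k\ne l$.

The functions $\mathcal R_k$ are unknown to the learner. For a correctly specified least squares model, Assumption 2 holds when the conditional second moment of the features stays within a factor $\kappa$ of a matrix that depends only on the label. The policy may still vary with the trajectory, the time and the history.

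**Remark 1. Why does clustering need more than prediction?** If two groups of tabular trajectories never visit a common state-action pair, nothing links the labels in one group to those in the other. Some overlap is therefore necessary. Prediction only asks for accuracy where a trajectory actually goes.

## 3 Algorithm

### 3.1 Setup and Notation

Fix an integer $m\ge1$ and $\epsilon\in(0,1]$. The *linearized regret* of trajectory $n$ is

$$
\mathrm{Reg}_n(\theta)=\sum_{t=1}^T\langle g_{n,t},\theta_{n,t}-\theta\rangle\ \ge\ \sum_{t=1}^T\big(\ell_{n,t}(\theta_{n,t})-\ell_{n,t}(\theta)\big).
$$

We make it linear in $\theta$ by adding a coordinate. Dropping the index $n$, put

$$
\tilde\theta=\sqrt2\,\big(\sqrt D,\ \theta\big),\qquad v_t=\frac1{\sqrt2}\Big(\frac{\langle g_t,\theta_t\rangle}{\sqrt D},\ -g_t\Big).
$$

These vectors in $\mathbb R^{d+1}$ satisfy

$$
\langle v_t,\tilde\theta\rangle=\langle g_t,\theta_t-\theta\rangle,\qquad \|v_t\|_2\le1,\qquad\|\tilde\theta\|_2^2\le4D. \tag{1}
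$$

Let $\mathcal V$ be the space of symmetric $m$-tensors over $\mathbb R^{d+1}$. It is spanned by the powers $z^{\otimes m}$ and has dimension at most $(d+1)^m$. Write $[z]=z^{\otimes m}(z^{\otimes m})^\top$, a matrix acting on $\mathcal V$. In the trace inner product, $\langle[v],[z]\rangle=\langle v,z\rangle^{2m}$. Let $\mathcal L$ be the span of all the matrices $[z]$, and let $\mathcal L^\perp$ be its orthogonal complement among symmetric matrices.

A *pseudo-moment matrix* is a positive semidefinite element $W$ of $\mathcal L$. It defines

$$
\|v\|_W=\langle W,[v]\rangle^{1/(2m)},\qquad F_W(v)=\|v\|_W^2+\|v\|_2^2 .
$$

For a symmetric matrix $M$ on $\mathcal V$, define

$$
\Psi(M)=\min_{Y\in\mathcal L^\perp}\operatorname{tr}\exp(M+Y),\qquad W(M)=\exp(M+Y^*),
$$

where $Y^*$ is the minimizer. Appendix A shows that $\|\cdot\|_W$ is a seminorm and that $W(M)$ is a pseudo-moment matrix.

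### 3.2 Overview

The method has three parts. Within a trajectory, it maintains an upper bound on the regret function and keeps that bound small in the current norm. Between trajectories, it adjusts the norm to give more weight to directions in which the bound was large. Finally, averaged predictions serve as candidate models, and trajectories are clustered by the candidates they accept. Section 4 gives a guarantee for each part.

### 3.3 Prediction

> **Algorithm 1: Prediction along one trajectory**
>
> **Input:** a pseudo-moment matrix $W$.
>
> 1. Set $u_0=0$ and choose any $\theta_1\in\Theta$.
> 2. For $t=1,\dots,T$, announce $\theta_t$, observe the loss and form $v_t$. Find $u_t\in\mathbb R^{d+1}$, $\theta_{t+1}\in\Theta$ and $\lambda\ge0$ such that
>    - (P1) $\langle u_t,\tilde\theta\rangle\ge\langle u_{t-1}+v_t,\tilde\theta\rangle$ for all $\theta\in\Theta$;
>    - (P2) $F_W(u_t)\le F_W(u_{t-1}+v_t)+\frac12$;
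>    - (P3) $\|\nabla F_W(u_t)-\lambda\tilde\theta_{t+1}\|_2\le\frac12$.
> 3. Return $\bar u=u_T/\sqrt{12mT}$ and $Q=\frac1T\sum_t[v_t]$.

Step 2 is a convex program: we minimize $F_W$ subject to (P1) and read $\theta_{t+1}$ off the gradient. The constants $\frac12$ absorb numerical error.

### 3.4 Norm Estimation

> **Algorithm 2: Norm estimation**
>
> 1. Set $M_0=-\log(\dim\mathcal V)\,I$ and $\mathcal E=\emptyset$.
> 2. For $n=1,\dots,N$:
>    - Compute a pseudo-moment matrix $W_n$ within distance $1$ of $W(M_{n-1})$ in trace norm.
>    - Run Algorithm 1 on trajectory $n$ with $W_n$, obtaining $\bar u_n$ and $Q_n$.
>    - If $\langle W_n,Q_n\rangle\le10$, set $M_n=M_{n-1}+\epsilon[\bar u_n]$.
>    - Otherwise, add $n$ to $\mathcal E$ and set $M_n=M_{n-1}-Q_n$.

We call the trajectories in $\mathcal E$ *exceptional*.

**Remark 2. How does this relate to subspace estimation?** For $m=1$, the matrix $W_n$ is a soft version of a projector onto the span of the models. The difference lies in how it is obtained. Subspace estimation correlates two segments of a trajectory, which must have the same law. Algorithm 2 uses only the learner's own prediction errors.

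**Remark 3. Why are there exceptional trajectories?** We would like every possible increment $v$ to have $\|v\|_W=O(1)$. Checking this means maximizing a polynomial over a convex body, which is intractable in general. We instead shrink the norm when the data reveal a violation. This happens on at most an $\epsilon$ fraction of the trajectories.

### 3.5 Model Estimation and Clustering

For this step, each trajectory has $2T$ rounds.

> **Algorithm 3: Model estimation and clustering**
>
> 1. Run Algorithm 2 on the first halves. Set $\bar\theta_n=\frac1T\sum_{t\le T}\theta_{n,t}$.
> 2. For all $n,j\le N$, compute $\hat L_n(j)=\frac1T\sum_{t>T}\ell_{n,t}(\bar\theta_j)$.
> 3. Let $\mathcal A_n=\{j:\hat L_n(j)\le\min_i\hat L_n(i)+\rho/5\}$.
> 4. Join $n$ and $n'$ when $\mathcal A_n\cap\mathcal A_{n'}\ne\emptyset$, and return the connected components.

## 4 Analysis

Throughout, let

$$
N_0=\frac{m\,(4D)^m\log(16Dd)}{\epsilon}.
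$$

**Theorem 1 (End-to-End Guarantee).** *Let Assumption 1 hold and let $N\ge N_0$. The algorithms run in time polynomial in $(d+1)^m$, $N$ and $T$.*

*(a) For every sequence of losses, simultaneously for all $K$, all models $\theta_1^*,\dots,\theta_K^*$ and all labels,*

$$
\mathrm{Excess}\le6\sqrt{\frac{mK^{1/m}}{T}}+\epsilon .
$$

*(b) Suppose also that Assumptions 2 and 3 hold with $\zeta\le\rho/(40\kappa)$, and that every label occurs at least $2\epsilon N$ times. There is a universal constant $C$ such that, if*

$$
T\ge\frac{C\kappa^2}{\rho^2}\Big(m\,\epsilon^{-1/m}+\log\frac N\delta\Big),
$$

*then Algorithm 3 returns the true partition with probability at least $1-\delta$.*

*Proof.* The running time is proved in Appendix B.

For (a), sum the bound of Theorem 2 over the $K$ models and apply Hölder's inequality. This gives

$$
\frac1N\sum_{n\notin\mathcal E}\mathrm{Reg}_n(\theta^*_{k_n})\le6\sqrt{mT}\,K^{1/(2m)}.
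$$

There are at most $\epsilon N$ exceptional trajectories, and each has regret at most $T$.

For (b), apply Theorem 3(ii) with $\delta/2$. For large $C$, every label $k$ then has a candidate with $\mathcal R_k\le\rho/(10\kappa)$. Now apply Theorem 4 with $\delta/2$. ∎

For a balanced mixture, take $\epsilon$ of order $1/K$ in (b). Then about $KD^m$ trajectories of length about $K^{1/m}+\log N$ suffice for exact recovery.

### 4.1 Techniques and Proofs

With $K$ *known* experts, the polynomial potential $\sum_k\mathrm{Reg}(\theta_k^*)_+^{2m}$ gives regret of order $\sqrt{mT}\,K^{1/(2m)}$ (Cesa-Bianchi and Lugosi, 2003). We obtain the same bound without knowing the experts. Three observations make this possible.

First, the proof of that bound uses only the smoothness of the $L_{2m}$ norm, which is a statement about two vectors at a time. Every nonnegative form in two variables is a sum of squares. A pseudo-moment matrix therefore defines a norm that is as smooth as a true $L_{2m}$ norm.

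Second, the positive part of the regret is not a polynomial. Condition (P1) replaces the regret by a linear function that dominates it on $\Theta$. The $2m$-th power of that function is a polynomial.

Third, these polynomials are linear in the pseudo-moment matrix. Choosing the norm is then itself an online linear problem, which matrix exponential weights can solve.

The ingredients have their own histories. Algorithm 1 is a form of Blackwell's (1956) strategy, with the conic lifting of Abernethy et al. (2011) and the projected update of Grand-Clément and Kroer (2021). Hölder-type inequalities for pseudo-moments appear in Barak et al. (2012). The matrix update follows Tsuda et al. (2005). Hazan et al. (2012) and Christiano (2014) use semidefinite relaxations in online learning, and Bullins et al. (2019) learn a linear representation across tasks. To our knowledge, learning a degree-$2m$ norm online is new, as is the following guarantee.

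### 4.2 Prediction and Norm Estimation

**Theorem 2 (Regret Moment Guarantee).** *Let Assumption 1 hold and let $N\ge N_0$. For every sequence of losses, Algorithm 2 has $|\mathcal E|\le\epsilon N$, and every $\theta\in\Theta$ satisfies*

$$
\frac1N\sum_{n\notin\mathcal E}\mathrm{Reg}_n(\theta)_+^{2m}\le\big(6\sqrt{mT}\big)^{2m}.
$$

The dimension does not appear in the bound. By Markov's inequality, for any $K$ models, all but $2\epsilon N$ trajectories satisfy

$$
\max_k\mathrm{Reg}_n(\theta_k^*)\le6\sqrt{mT(K/\epsilon)^{1/m}}. \tag{2}
$$

**Remark 4. What if the features are unbounded in some directions?** The proof of Theorem 2 uses the last bound of Assumption 1 only for the model $\theta$ under consideration. It needs only that $\frac1T\sum_t\langle g_{n,t},\theta_{n,t}-\theta\rangle^{2m}\le1$ for each $n$. This moment bound does not need a sum-of-squares proof.

Since the losses are arbitrary, Theorem 2 also applies in the following settings.

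**Corollary 1.** *Let $N\ge N_0$.*

*(i) **Deterministic MDPs.** Suppose the trajectories come from $K$ deterministic tabular MDPs, with arbitrary policies and arbitrary lengths. Given $K$, the learner mispredicts the next state at most $144\,m(K/\epsilon)^{1/m}$ times on each of all but $2\epsilon N$ trajectories.*

*(ii) **Unknown boundaries.** On a single stream of $NT$ rounds, compare with any sequence of models that takes $K$ values and switches $J$ times. The excess loss per round is at most $6\sqrt{mK^{1/m}/T}+\epsilon+J/N$.*

*(iii) **Choosing the actions.** Suppose there are $A$ actions and the labels are fixed. Rewards lie in $[0,1]$ and have conditional mean $\langle\theta^*_{k_n},\phi(s,a)\rangle$, where $\|\phi\|_2\le1$ and $\langle\theta,\phi\rangle\in[0,1]$ on $\Theta$. States may evolve arbitrarily. If $T\ge36mK^{1/m}/\epsilon^2$, the learner's expected average reward is within $O(\sqrt{A\epsilon})$ of the best immediate reward at the visited states under the true labels.*

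### 4.3 Model Estimation and Clustering

**Theorem 3 (Model Estimation Guarantee).** *Let Assumption 1 and the left inequality of Assumption 2 hold, and let $N\ge N_0$. Put $\xi=\zeta+\sqrt{2\log(N/\delta)/T}$. With probability at least $1-\delta$:*

*(i) All but $2\epsilon N$ trajectories satisfy $\mathcal R_{k_n}(\bar\theta_n)\le6\sqrt{m(K/\epsilon)^{1/m}/T}+\xi$.*

*(ii) Every label $k$ that occurs at least $2\epsilon N$ times has a candidate with $\mathcal R_k(\bar\theta_j)\le6\sqrt{m\epsilon^{-1/m}/T}+\xi$.*

No separation is needed here.

**Theorem 4 (Exact Clustering Guarantee).** *Let Assumptions 1–3 hold, with $\zeta+\sqrt{2\log(2N^2/\delta)/T}\le\rho/20$. Condition on first halves for which every label $k$ has a candidate with $\mathcal R_k(\bar\theta_j)\le\rho/(10\kappa)$. Then Algorithm 3 returns the true partition with probability at least $1-\delta$.*

**Remark 5. What does this give for mixing tabular MDPs?** Kausik et al. (2023) assume that any two labels have kernels at distance $\Delta$ at some pair $(s,a)$ with stationary mass at least $\alpha$ under both. Let $d_k$ be the stationary distribution of label $k$. Take blocks of $O(t_{mix}\log(2/(\alpha\Delta)))$ steps as rounds, and score the last transition of each block. Our assumptions then hold with $\kappa=1$, $\rho=\alpha\Delta^2/8$ and

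$$
\mathcal R_k(\theta)=\tfrac14\sum_{s,a}d_k(s,a)\,\|\theta(\cdot\mid s,a)-\theta_k^*(\cdot\mid s,a)\|_2^2 .
$$

For a balanced mixture and fixed $m$, we need $\tilde O(K(SA)^m)$ trajectories of length $\tilde O(K^{1/m}t_{mix}/(\alpha^2\Delta^4))$. We do not claim that this special case is optimal, since it has structure that our method ignores.

### 4.4 Lower Bound

Without a time limit, exponential weights over all labelings and all $K$-tuples from a net of $\Theta$ attain excess $O(\sqrt{\log(2K)/T})$ from $\tilde O(Kd)$ trajectories. Any obstruction to improving Theorem 1(a) with many trajectories is thus computational. We use the conjecture of Feldman et al. (2018), in the noisy form stated by Sharan et al. (2018).

**Conjecture 1.** *Fix integers $q$ and $r$, numbers $\eta\in(0,1)$ and $\gamma>0$, and a distribution $\mathcal Q$ on $\{\pm1\}^q$ under which any $r-1$ coordinates are uniform. A clause consists of a uniformly random tuple of distinct indices $i_1,\dots,i_q\in\{1,\dots,p\}$ and a vector $b\in\{\pm1\}^q$.*

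- *In the null model, $b$ is uniform.*
- *In the planted model, a uniform $\sigma\in\{\pm1\}^p$ is drawn once. Each clause is null with probability $\eta$. Otherwise $b_j=c_j\sigma_{i_j}$ for a fresh $c\sim\mathcal Q$.*

*No polynomial-time algorithm identifies the model with probability $2/3$ from $p^{r/2-\gamma}$ independent clauses for all large $p$.*

The conjecture is supported by lower bounds for statistical algorithms (Feldman et al., 2018) and for sum-of-squares refutation (Kothari et al., 2017).

**Theorem 5 (Lower Bound).** *Assume Conjecture 1. Fix $m\ge1$, $0<a<m+1$, $K\ge2(4m+4)^m$ and $T\ge K^{1/m}$. Let $\Theta=[-1,1]^D$ and $N=\lfloor D^a\rfloor$. No learner running in time polynomial in $D$ can ensure, for all large $D$ and every loss sequence satisfying Assumption 1, that with probability at least $0.9$*

$$
\max_{\theta_1^*,\dots,\theta_K^*}\ \max_{k_1,\dots,k_N}\ \mathrm{Excess}\le\frac1{150}\sqrt{\frac{K^{1/m}}T}.
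$$

So for $N=D^a$ with $m<a<m+1$, the best excess attainable in polynomial time is $\sqrt{K^{1/m}/T}$, up to a factor $O(\sqrt m)$. The hard instances are mixtures of two-state MDPs, together with a tenth of pure-noise trajectories. Their policy is open-loop and ignores the label, but it changes with time.

## 5 Practical Considerations

**Picking $m$.** One should take the largest $m$ with $N\ge N_0$ that the computing budget allows. This choice does not depend on $K$.

**Picking $\epsilon$.** For prediction, $\epsilon=T^{-1/2}$ makes the last term in Theorem 1(a) lower order. For clustering, $\epsilon$ is half the smallest label frequency.

**Cost.** For $m=1$ we have $\mathcal L^\perp=\{0\}$. Each trajectory then costs one matrix exponential, and each round costs one convex program with a quadratic objective. For larger $m$, the matrices have side $\binom{d+m}m$, so the method is mainly of theoretical interest. We have run no experiments.

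## 6 Discussion

A mixture of controlled processes can be predicted from trajectories of length $K^{c}$, for any fixed $c>0$, in polynomial time and under any policies. The price is the number of trajectories. Each additional factor of $D$ moves the required length from $K^{1/m}$ to $K^{1/(m+1)}$, and under Conjecture 1 nothing is gained in the exponent between these steps.

### 6.1 Future Work

**Fast rates.** The rate $T^{-1/2}$ is optimal for general convex losses. For squared loss with known models, the rate is $1/T$. We do not attain it, so our clustering length scales as $\rho^{-2}$ where $\rho^{-1}$ might be possible.

**Lower bounds for clustering.** Theorem 5 is conditional and concerns prediction. Its instances do not satisfy Assumption 2 with useful parameters. We have not shown that Theorem 1(b) is optimal.

**Planning.** Corollary 1(iii) concerns immediate rewards. Competing with the best long-run policy for each label requires exploration as well as prediction.

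## References

Abernethy, J., Bartlett, P., and Hazan, E. (2011). Blackwell approachability and no-regret learning are equivalent. *COLT*.

Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7.

Bakshi, A., Liu, A., Moitra, A., and Yau, M. (2023). Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. arXiv:2307.06538.

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6.

Bousquet, O. and Warmuth, M. (2002). Tracking a small set of experts by mixing past posteriors. *JMLR*, 3.

Bullins, B., Hazan, E., Kalai, A., and Livni, R. (2019). Generalize across tasks: efficient algorithms for linear representation learning. *ALT*.

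Cesa-Bianchi, N. and Lugosi, G. (2003). Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51.

Chen, Y. and Poor, H. V. (2022). Learning mixtures of linear dynamical systems. arXiv:2201.11211.

Christiano, P. (2014). Online local learning via semidefinite programming. *STOC*.

Diakonikolas, I., Kane, D., Karmalkar, S., Liu, S., and Pittas, T. (2025). Batch list-decodable linear regression via higher moments. arXiv:2503.09802.

Feldman, V., Perkins, W., and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47.

Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.

Grand-Clément, J. and Kroer, C. (2021). Conic Blackwell algorithm: parameter-free convex-concave saddle-point solving. *NeurIPS*.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

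Gupta, R., Kumar, R., and Vassilvitskii, S. (2016). On mixtures of Markov chains. *NeurIPS*.

Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *COLT*.

Herbster, M., Pasteris, S., and Tse, L. (2020). Online multitask learning with long-term memory. arXiv:2008.07055.

Jain, A., Sen, R., Kong, W., Das, A., and Orlitsky, A. (2023). Linear regression using heterogeneous data batches. arXiv:2309.01973.

Kausik, C., Tan, K., and Tewari, A. (2023). Learning mixtures of Markov chains and MDPs. *ICML*. arXiv:2211.09403.

Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. (2020a). Meta-learning for mixed linear regression. *ICML*.

Kong, W., Somani, R., Kakade, S., and Oh, S. (2020b). Robust meta-learning for mixed linear regression with small batches. *NeurIPS*.

Kothari, P., Mori, R., O'Donnell, R., and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.

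Lee, J., Jedra, Y., Proutière, A., and Yun, S.-Y. (2025). Near-optimal clustering in mixture of Markov chains. arXiv:2506.01324.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2018). Prediction with a short memory. *STOC*. arXiv:1612.02526.

Tsuda, K., Rätsch, G., and Warmuth, M. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 6.

Vempala, S. and Wang, G. (2004). A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*, 68.

## A Proof of Theorem 2

### A.1 Proof of the theorem

The proof rests on one proposition for each algorithm. Both are proved below.

**Proposition 1.** *For every pseudo-moment matrix $W$, step 2 of Algorithm 1 is feasible. Moreover, $\mathrm{Reg}(\theta)\le\langle u_T,\tilde\theta\rangle$ for all $\theta\in\Theta$, and*

$$
F_W(u_T)\le T\big(2+(2m-1)\langle W,Q\rangle^{1/m}\big).
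$$

**Proposition 2.** *The minimum defining $\Psi(M)$ is attained, and $W(M)$ is a pseudo-moment matrix. For $0\preceq X\preceq I$, $c\in\mathbb R$ and $z\in\mathbb R^{d+1}$,*

$$
\Psi(M+cX)\le\Psi(M)+(e^c-1)\langle W(M),X\rangle, \tag{3}
$$

$$
\langle M,[z]\rangle\le\|z\|_2^{2m}\log\Psi(M). \tag{4}
$$

**1. Ordinary trajectories.** Let $n\notin\mathcal E$. We have $2+(2m-1)10^{1/m}\le12m$ for all $m\ge1$, so Proposition 1 gives $F_{W_n}(\bar u_n)\le1$. Hence $0\preceq[\bar u_n]\preceq I$ and $\langle W_n,[\bar u_n]\rangle\le1$. The trace-norm approximation gives $\langle W(M_{n-1}),[\bar u_n]\rangle\le2$. By (3) and $e^\epsilon-1\le2\epsilon$,

$$
\Psi(M_n)\le\Psi(M_{n-1})+4\epsilon .
$$

**2. Exceptional trajectories.** Let $n\in\mathcal E$. By (1), $0\preceq Q_n\preceq I$, so $\langle W(M_{n-1}),Q_n\rangle>9$. Since $9(1-e^{-1})>5$, inequality (3) gives

$$
\Psi(M_n)\le\Psi(M_{n-1})-5 .
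$$

**3. Counting the exceptions.** Taking $Y=0$ shows that $\Psi(M_0)\le1$. Therefore

$$
0<\Psi(M_N)\le1+4\epsilon N-5|\mathcal E|.
$$

Since $\epsilon N\ge1$, we get $|\mathcal E|\le\epsilon N$ and $\Psi(M_N)\le5\epsilon N$.

**4. Evaluating at a model.** Fix $\theta\in\Theta$ and put $\Lambda=(4D)^m$, so that $\|\tilde\theta\|_2^{2m}\le\Lambda$. By (1) and Assumption 1,

$$
\langle Q_n,[\tilde\theta]\rangle=\frac1T\sum_t\langle g_{n,t},\theta_{n,t}-\theta\rangle^{2m}\le1 .
$$

Expanding $M_N$ in (4) with $z=\tilde\theta$ now yields

$$
\epsilon\sum_{n\notin\mathcal E}\langle\bar u_n,\tilde\theta\rangle^{2m}\le|\mathcal E|+\Lambda\log(5\epsilon N\dim\mathcal V).
$$

Apply $\log x\le x/\Lambda-1+\log\Lambda$ with $x=\epsilon N$. The last term is then at most

$$
\epsilon N+\Lambda\log(2\Lambda\dim\mathcal V)\ \le\ \epsilon N+m\Lambda\log(16Dd)\ \le\ 2\epsilon N .
$$

Thus $\sum_{n\notin\mathcal E}\langle\bar u_n,\tilde\theta\rangle^{2m}\le3N$. By Proposition 1,

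$$
\mathrm{Reg}_n(\theta)_+^{2m}\le(12mT)^m\langle\bar u_n,\tilde\theta\rangle^{2m}.
$$

Since $3(12mT)^m\le(36mT)^m$, the theorem follows. ∎

### A.2 Proof of Proposition 1

We first show that a pseudo-moment matrix defines a smooth seminorm.

**Lemma 1.** *For a pseudo-moment matrix $W$, the function $\|\cdot\|_W$ is a seminorm. The function $F_W$ is differentiable and strongly convex, and*

$$
F_W(u+v)\le F_W(u)+\langle\nabla F_W(u),v\rangle+(2m-1)\|v\|_W^2+\|v\|_2^2 .
$$

*Proof.* Write $W=\sum_ic_i[z_i]$ with real coefficients $c_i$. For a form $f$ of degree $2m$, put $\tilde{\mathbb E}f=\sum_ic_if(z_i)$. Then $\|v\|_W^{2m}=\tilde{\mathbb E}\langle v,z\rangle^{2m}$. Every form of degree $m$ equals $\langle h,z^{\otimes m}\rangle$ for some $h\in\mathcal V$, and

$$
\tilde{\mathbb E}\langle h,z^{\otimes m}\rangle^2=h^\top Wh\ge0 .
$$

Fix $u$ and $v$, and consider the functional $f\mapsto\tilde{\mathbb E}f(\langle u,z\rangle,\langle v,z\rangle)$ on binary forms of degree $2m$. A nonnegative binary form is a sum of squares, so the functional is nonnegative on all such forms.

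Evaluations at points of the unit circle generate a closed convex cone, because they form a compact set and all take the value $1$ on $(x^2+y^2)^m$. The dual of this cone is the set of nonnegative forms. By the bipolar theorem, our functional belongs to the cone. So there is a finite nonnegative measure $\mu$ on the circle with

$$
\|\alpha u+\beta v\|_W^{2m}=\int(\alpha x+\beta y)^{2m}\,d\mu(x,y)\qquad\text{for all }\alpha,\beta\in\mathbb R .
$$

Minkowski's inequality shows that $\|\cdot\|_W$ is a seminorm, and hence $F_W$ is strongly convex. The square $\|\cdot\|_W^2$ is smooth where it is positive. Where $\|u\|_W=0$, we have $\|u+v\|_W^2=\|v\|_W^2=O(\|v\|_2^2)$, so the gradient exists and is zero.

Let $H(s)=\int(x+sy)^{2m}d\mu$ and $\varphi(s)=H(s)^{1/m}=\|u+sv\|_W^2$. If $H(s_0)=0$ for some $s_0$, then $\varphi(s)=(s-s_0)^2\|v\|_W^2$. Otherwise, dropping a nonpositive term and using Hölder's inequality,

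$$
\varphi''(s)\le\tfrac1mH^{1/m-1}H''=2(2m-1)H^{1/m-1}\!\int(x+sy)^{2m-2}y^2\,d\mu\le2(2m-1)\|v\|_W^2 .
$$

In both cases, $\varphi(1)\le\varphi(0)+\varphi'(0)+(2m-1)\|v\|_W^2$. Adding the expansion of $\|u+v\|_2^2$ completes the proof. ∎

**1. Feasibility.** The cone $\mathcal C=\{\lambda\tilde\theta:\lambda\ge0,\ \theta\in\Theta\}$ is convex. It is closed because the vectors $\tilde\theta$ form a compact set with a fixed nonzero first coordinate. Let $\mathcal B$ be its dual cone. Condition (P1) says that $u_t\in u_{t-1}+v_t+\mathcal B$.

Let $u^*$ minimize $F_W$ on this set. It satisfies (P2) because $0\in\mathcal B$. The set contains $u^*+\mathcal B$, so $\langle\nabla F_W(u^*),b\rangle\ge0$ for all $b\in\mathcal B$. By the bipolar theorem, $\nabla F_W(u^*)\in\mathcal C$. This gives (P3).

**2. Domination.** Summing (P1) over $t$ and using (1) gives $\langle u_T,\tilde\theta\rangle\ge\mathrm{Reg}(\theta)$.

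**3. Growth.** By (1), $\langle v_t,\tilde\theta_t\rangle=0$. Condition (P3) from the previous round therefore gives $\langle\nabla F_W(u_{t-1}),v_t\rangle\le\frac12$. For $t=1$ the gradient is zero. Lemma 1 and (P2) give

$$
F_W(u_t)\le F_W(u_{t-1})+2+(2m-1)\|v_t\|_W^2 .
$$

Sum over $t$, and use $\frac1T\sum_t\|v_t\|_W^2\le\big(\frac1T\sum_t\|v_t\|_W^{2m}\big)^{1/m}=\langle W,Q\rangle^{1/m}$. ∎

### A.3 Proof of Proposition 2

Every nonzero $Y\in\mathcal L^\perp$ has a positive eigenvalue. Indeed, if $Y\preceq0$ and $\langle Y,[z]\rangle=0$ for all $z$, then $Yz^{\otimes m}=0$ for all $z$, and so $Y=0$. By compactness, $\lambda_{\max}(Y)\ge c_0\|Y\|$ on $\mathcal L^\perp$ for some $c_0>0$.

The strictly convex function $Y\mapsto\operatorname{tr}\exp(M+Y)$ thus has bounded sublevel sets on $\mathcal L^\perp$, and so it has a unique minimizer $Y^*$. Its gradient there is $W(M)$, which must be orthogonal to $\mathcal L^\perp$. Hence $W(M)$ is a positive definite element of $\mathcal L$.

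For $0\preceq X\preceq I$, convexity of the scalar exponential gives $\exp(cX)\preceq I+(e^c-1)X$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$, then gives

$$
\Psi(M+cX)\le\operatorname{tr}\exp(M+Y^*+cX)\le\operatorname{tr}\big(W(M)\exp(cX)\big)\le\Psi(M)+(e^c-1)\langle W(M),X\rangle .
$$

This is (3). For (4),

$$
\langle M,[z]\rangle=\langle M+Y^*,[z]\rangle\le\|z\|_2^{2m}\lambda_{\max}(M+Y^*)\le\|z\|_2^{2m}\log\Psi(M). \qquad∎
$$

## B Running Time

We use the ellipsoid method (Grötschel et al., 1988). Given a separation oracle, it minimizes a convex function over a convex body in time polynomial in the dimension and in the logarithms of the range, the ratio of outer to inner radius, and the inverse accuracy.

**Computing $W_n$.** Let $M=M_{n-1}$ and $\tau=1+4N$. By steps 1 and 2 of Appendix A.1, $\operatorname{tr}W(M)=\Psi(M)\le\tau$. Consider

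$$
h(W)=\langle W,M\rangle+\operatorname{tr}(W-W\log W)
$$

on pseudo-moment matrices of trace at most $\tau$. On $\mathcal L$, replacing $M$ by $M+Y^*$ does not change $h$. After this replacement, the maximizer over all positive semidefinite matrices is $\exp(M+Y^*)=W(M)$. So $W(M)$ also maximizes $h$ on our feasible set.

The function $x\log x-x^2/(2\tau)$ is convex on $[0,\tau]$, so $h$ is $1/\tau$-strongly concave in Frobenius norm. A feasible point within $1/(2\tau\dim\mathcal V)$ of the optimal value is therefore within distance $1$ of $W(M)$ in trace norm.

Separation is an eigenvalue computation. An inner ball is obtained by rescaling the moment matrix $\mathbb E[z]$ of a standard Gaussian vector $z$. This matrix lies in $\mathcal L$, dominates $I$, and has trace at most $(d+2m)^m$.

**Step 2 of Algorithm 1.** Separation for $\mathcal B$ is linear optimization over $\Theta$. The cone $\mathcal B$ contains the ball of radius $\frac12$ about the first coordinate vector. By Lemma 1, $F_W$ is $2$-strongly convex and has an $O(m\tau)$-Lipschitz gradient. The minimizer lies in a ball of polynomial radius, by the growth bound in Appendix A.2.

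A feasible point of inverse-polynomial accuracy thus satisfies (P1) and (P2), and has gradient within $\frac14$ of $\mathcal C$. An approximate projection of this gradient onto $\mathcal C$ gives (P3).

The remaining steps of Algorithm 3 take $O(N^2T)$ loss evaluations and $O(N^3)$ comparisons. ∎

## C Proof of Corollary 1

**(i)** Let $B=144\,m(K/\epsilon)^{1/m}$ and $T=\lfloor B\rfloor+1$. At $(s,a)$, predict the state $\hat s$ that is most likely under the current model. Start a new round only on a mistake, with the loss

$$
\ell(\theta)=\tfrac12\big(\theta(\hat s\mid s,a)-\theta(s'\mid s,a)\big).
$$

Stop updating after $T$ mistakes. If there are fewer, pad the trajectory with zero losses. Assumption 1 holds with $D=SA$.

On each mistake, the learner's loss is nonnegative and the true model's loss is $-\frac12$. A trajectory with $T$ mistakes has regret at least $T/2$. Since $T>B$, this violates (2), and so it happens for at most $2\epsilon N$ trajectories.

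**(ii)** Cut the stream into $N$ pieces of length $T$. At most $J$ pieces contain a switch, and each of these contributes at most $T$. Apply the proof of Theorem 1(a) to the other pieces.

**(iii)** For an observed reward $y$, use the loss $\frac12(\langle\theta,\phi(s,a)\rangle-y)^2$. It satisfies Assumption 1. Let $\hat f$ and $f$ be the predicted and true mean rewards at the current state. Theorem 1(a) holds however the actions are chosen, so the expected average of $(\hat f(a)-f(a))^2$ is at most $4\epsilon$.

Foster and Rakhlin (2020) show that, for any $\hat f$ and $\gamma>0$, inverse gap weighting gives a distribution on actions such that every $f$ satisfies

$$
\max_{a'}f(a')-\mathbb Ef(a)\le C'\Big(\frac A\gamma+\gamma\,\mathbb E\big(\hat f(a)-f(a)\big)^2\Big),
$$

where $C'$ is universal. Draw the actions from this distribution with $\gamma=\sqrt{A/\epsilon}$, and average over rounds. ∎

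## D Proofs of Theorems 3 and 4

We use the Azuma–Hoeffding inequality in the following form. If $X_1,\dots,X_T\in[-1,1]$ are adapted, their average exceeds the average of their conditional means by $s$ with probability at most $e^{-Ts^2/2}$. The same bound holds in the other direction. Since the trajectories are independent, Assumption 2 remains valid after conditioning on other trajectories.

### D.1 Proof of Theorem 3

Fix $n$ and let $k=k_n$. The model $\theta_{n,t}$ is determined before round $t$. Apply the inequality to $X_t=\ell_{n,t}(\theta_{n,t})-\ell_{n,t}(\theta_k^*)$, which lies in $[-1,1]$ by Assumption 1. With probability at least $1-\delta/N$, convexity of $\mathcal R_k$ and Assumption 2 give

$$
\mathcal R_k(\bar\theta_n)\le\frac1T\sum_t\mathcal R_k(\theta_{n,t})\le\frac{\mathrm{Reg}_n(\theta_k^*)}T+\xi .
$$

Take a union bound over $n$. Part (i) now follows from (2).

For (ii), label $k$ has at least $\epsilon N$ trajectories outside $\mathcal E$. By Theorem 2, one of them has $\mathrm{Reg}_n(\theta_k^*)\le6\sqrt{mT}\,\epsilon^{-1/(2m)}$. ∎

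### D.2 Proof of Theorem 4

Given the first halves, the candidates are fixed. For $k=k_n$, let

$$
e_n(j)=\hat L_n(j)-\frac1T\sum_{t>T}\ell_{n,t}(\theta_k^*).
$$

With probability at least $1-\delta$, all pairs $(n,j)$ satisfy

$$
\mathcal R_k(\bar\theta_j)-\frac\rho{20}\le e_n(j)\le\kappa\mathcal R_k(\bar\theta_j)+\frac\rho{20}.
$$

Let $j_k$ be a candidate with $\mathcal R_k(\bar\theta_{j_k})\le\rho/(10\kappa)$. Then $e_n(j_k)\le3\rho/20$, while $\min_je_n(j)\ge-\rho/20$. Hence $j_k\in\mathcal A_n$, and any two trajectories with label $k$ are joined.

Conversely, every $j\in\mathcal A_n$ has $e_n(j)\le7\rho/20$, so $\mathcal R_k(\bar\theta_j)\le8\rho/20<\rho/2$. By Assumption 3, this cannot hold for two different labels. Trajectories with different labels are therefore never joined. ∎

## E Proof of Theorem 5

We turn a good learner into a test for Conjecture 1. Sharan et al. (2018) used linear codes in a related way to prove hardness of sequential prediction.

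**1. The code.** For $q=2^s-1\ge2m+1$, there is a set of at most $2(q+1)^m$ vectors in $\{\pm1\}^q$ such that any $2m+1$ coordinates of a uniformly chosen element are uniform (Alon et al., 1986).

Let $q+1$ be the largest power of two with $2(q+1)^m\le K$. Then $q+1>\frac12(K/2)^{1/m}\ge2m+2$, so such a set exists. Also $q\le K^{1/m}\le16q/3$. Let $\mathcal Q$ be uniform on this set, and take $r=2m+2$ and $\eta=0.1$.

Put $D=qp$. Since $a<m+1=r/2$ and $q$ is fixed, we have $N\le p^{r/2-\gamma}$ for some $\gamma>0$ and all large $p$.

**2. The trajectories.** Let $L=\lfloor T/q\rfloor$ and $\beta=1/(4\sqrt L)$, so that $T\le2qL$. The states are $\pm1$. The actions are the $D$ pairs $(j,i)$ with $j\le q$ and $i\le p$, and they index the coordinates of $\theta$.

Each clause gives one trajectory. For $j=1,\dots,q$, play the action $(j,i_j)$ for $L$ steps. At each of these steps, draw the next state $y$ independently with mean $\beta b_j$, and use the loss $-\frac12\theta_{(j,i_j)}\,y$. Pad to length $T$ with zero losses. Assumption 1 holds.

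Run the learner on these trajectories. Let $G$ be the average of $\theta_{(j,i_j)}\,y$ over the $NqL$ unpadded steps, where $\theta$ is the model announced at that step.

**3. The null model.** Here $b_j$ is a fresh uniform sign. The learner has information about it only through fewer than $L$ earlier outcomes. The Kullback–Leibler divergence between the two laws of one outcome is

$$
\beta\log\frac{1+\beta}{1-\beta}\le\frac{8\beta^2}3 .
$$

By Pinsker's inequality, the two laws of these outcomes are within total variation distance $\sqrt{4L\beta^2/3}=\sqrt{1/12}<0.3$. So, given the earlier trajectories, each step has

$$
\mathbb E[\theta_{(j,i_j)}\,y]=\beta\,\mathbb E[\theta_{(j,i_j)}\,b_j]\le0.3\beta .
$$

The Azuma–Hoeffding inequality across trajectories gives $G\le0.4\beta$ with probability tending to $1$.

**4. The planted model.** For each codeword $c$, let $\theta_c^*$ have coordinates $c_j\sigma_i$. This gives at most $K$ models. Label each planted clause by its codeword, and each null clause by a fixed codeword. Let $G^*$ be the analogue of $G$ for these models. By the law of large numbers, $G^*\ge0.8\beta$ with probability tending to $1$.

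We have $\mathrm{Excess}=\frac{qL}{2T}(G^*-G)$. If the learner meets the bound in the theorem, then

$$
G^*-G\le\frac{2\sqrt{K^{1/m}T}}{150\,qL}\le\frac{2\sqrt{32/3}}{150\sqrt L}<0.2\beta .
$$

Thus $G>0.6\beta$ with probability at least $0.9-o(1)$.

Comparing $G$ with $\beta/2$ identifies the model in polynomial time, contradicting Conjecture 1. ∎
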